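# Noise and Curvature Multiply in Stochastic Convex Optimization over ℓ∞ and Spectral Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many stochastic gradients are needed to minimize a smooth convex function over an $\ell_\infty$ or spectral-norm ball, the geometries of Lion and Muon. Each sample yields one unbiased gradient, and at each point a batch of size $b$ has dual-norm error at most $\sigma/\sqrt b$. Let the ball have radius $R$ and width $r$, the gradient be $L$-Lipschitz, and the $p$-th derivative be $M$-Lipschitz. For accuracies $\varepsilon\le\min\{\sigma R,\sigma^2/L\}$, the minimax sample complexity is

$$\frac{\sigma^2R^2}{\varepsilon^2}\left(1+\min\left\{r,\ \frac{LR^2}{\varepsilon},\ \Big(\frac{MR^{p+1}}{\varepsilon}\Big)^{1/p}\right\}\right),$$

up to constants depending on $p$ and one logarithm, which is absent at small and at large widths. For $M>0$, the best width-independent error after $n$ samples is therefore $\Theta(n^{-p/(2p+1)})$, even for Gaussian noise with point-dependent covariance. In particular, the $n^{-1/3}$ rate of minibatch sign and spectral descent with weight decay is optimal. A dyadic form of momentum with primal extrapolation attains these rates in every norm. For $p\ge3$, no method whose query points follow a path of polylogarithmic length attains them.

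## 1 Introduction

Stochastic optimization pays for two things. *Noise* makes a single gradient expensive to estimate, and *curvature* makes the estimate expire as the iterate moves. For smooth convex problems in Euclidean space, the two costs add (Lan, 2012). Once noise dominates, solving the whole problem costs no more than estimating one gradient.

Modern optimizers use other geometries. Pethick, Xie, Machacek and Cevher (2026) describe Lion, Muon, Scion and NAdam as instances of one template, SODA, and prove an additive guarantee for it. That guarantee needs a strongly convex regularizer. On an $\ell_\infty$ or spectral ball, every such regularizer brings in the width $r$, and the noise term becomes $\sigma R\sqrt{r/n}$.

Their implementation of the template calls a linear minimization oracle instead. The classical guarantee for such updates does not involve a regularizer, but it decays only as $n^{-1/3}$. This leaves a basic question:

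> *What is the best possible rate in these geometries, and which ingredients does an optimizer need to reach it?*

We show that the two costs multiply. In a wide problem, the optimizer must pay for a new gradient estimate whenever it leaves the region where a Taylor model is accurate. The resulting exponents (Table 1) are those of nonparametric regression in one variable (Stone, 1980), with the position along the optimization path as the variable.

**Table 1.** Minimax error after $n$ samples, uniformly over the width, under Assumptions 4.1–4.3.

| Convex objective | Error | Attained by |
|---|---|---|
| Lipschitz gradient | $\Theta(n^{-1/3})$ | Minibatch Frank–Wolfe |
| Also Lipschitz Hessian | $\Theta(n^{-2/5})$ | Algorithm 1, one extrapolated point |
| Also Lipschitz $p$-th derivative | $\Theta(n^{-p/(2p+1)})$ | Algorithm 1, $p-1$ extrapolated points |
| Quadratic | $\Theta(n^{-1/2})$ | Algorithm 1, one extrapolated point |

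**Contributions.**

1. *An optimal method.* Algorithm 1 attains the rates of Table 1 in every norm and on every compact convex set. Star-convexity suffices (Theorem 4.4).
2. *Matching lower bounds.* When noise dominates, we characterize the complexity of randomized first-order methods at every width, up to one logarithm (Theorem 4.5 and Corollary 4.7). At large width, the lower bound holds without the logarithm and with Gaussian noise (Theorem 4.6).
3. *A need for extrapolation.* On wide quadratics, SODA with feasible iterates and primal parameters of order $1/k$ has worst-case error $\Omega((n\log^2n)^{-2/5})$. This holds for all regularizers, momenta and batch sizes, although $O(n^{-1/2})$ is attainable (Theorem 4.8).

**Limitations.** The results concern the single-epoch setting, in which a sample is never evaluated twice. They are worst-case statements, and we report no experiments.

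## 2 Preliminaries

We minimize $f$ over a compact convex set $\mathcal D$ of diameter at most $D$ in a finite-dimensional normed space. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$. The linear minimization oracle returns $\operatorname{lmo}(m)\in\arg\min_{z\in\mathcal D}\langle m,z\rangle$. Positive constants $c,C$ are universal, and $c_p,C_p$ depend only on $p$.

**Oracle model.** A query at $x\in\mathcal D$ draws a fresh sample $\xi$ and returns $g(x,\xi)$. We write $\hat g_b(x)$ for the average of $b$ such answers. An algorithm is any measurable, possibly randomized, rule that makes $n$ adaptive queries in $\mathcal D$ and outputs $\hat x\in\mathcal D$. Its *error* is $\mathbb Ef(\hat x)-f^\star$.

**Norm choices.** A *ball of width $r$* is the set $\{\|x\|\le R\}$ in one of two spaces:

- $\mathbb R^r$ with the $\ell_\infty$ norm. The dual norm is $\ell_1$, and $\operatorname{lmo}(m)=-R\operatorname{sign}(m)$.
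- $\mathbb R^{r\times r'}$, $r\le r'$, with the spectral norm. The dual norm is the nuclear norm, and $\operatorname{lmo}(U\Sigma V^\top)=-RUV^\top$.

Centering the ball at the initialization is a translation and changes nothing below.

**SODA.** The template of Pethick et al. (2026) is

$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg(y^k,\xi_k),\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg(y^k,\xi_k),\\
z^{k+1}&\in\arg\min_{z\in\mathcal D}\ \gamma_k\langle\bar m^{k+1},z\rangle+h_k(z),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1},\\
y^{k+1}&=(1-\bar\lambda_k)x^{k+1}+\bar\lambda_kz^{k+1}.
\end{aligned}
$$

Here $\lambda_k$ acts as weight decay and $\bar\lambda_k$ controls primal extrapolation. Their smooth analysis takes $\lambda_k=O(1/k)$, $\bar\lambda_k\le\lambda_k/10$ and a fixed $\mu$-strongly convex $h$.

Any such $h$ has range at least $\mu rR^2/2$ on a ball of width $r$. To see this, start at zero and set the coordinates, or diagonal entries, to $\pm R$ one at a time. At each step, one of the two signs raises $h$ by at least $\mu R^2/2$.

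## 3 Method

The method takes Frank–Wolfe steps with weight decay $\lambda_k=2/(k+2)$. Its gradient estimate has two ingredients.

*Transport by extrapolation.* Suppose $m^j$ estimates $\nabla f(x^j)$ and the iterate has moved to $x^k$. We sample further along the line through $x^j$ and $x^k$ and interpolate back to $x^k$. The new samples receive small weights, so small batches suffice. The weights are the Lagrange polynomials

$$w_i(\alpha)=\prod_{l\in\{0,\dots,p-1\}\setminus\{i\}}\frac{\alpha-l}{i-l},\qquad i=0,\dots,p-1.$$

*Dyadic momentum.* Ordinary momentum takes $j=k-1$ and relies on cancellation between noise from different points. That cancellation can fail, since noise on disjoint coordinates simply adds in $\ell_1$. We take $j=k-2^{\nu(k)}$, where $2^{\nu(k)}$ is the largest power of two dividing $k$. The errors inherited by an estimate then form a geometric series.

> **Algorithm 1 (Dyadic momentum with primal extrapolation).**
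>
> **Input:** $x^0\in\mathcal D$ and $p,L,M,\sigma,D$. Put $A_k=k(k+1)/2$ and, for $s\ge0$,
> $$\eta_s=2^{-s}LD,\qquad B_s=\sigma^2/\eta_s^2,\qquad \bar\lambda_s=\min\{1/p,\ (\eta_s/M)^{1/p}/D\},$$
> with $\bar\lambda_s=1/p$ if $M=0$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. If $k=0$, set $s=0$ and $\alpha_0=1$. Otherwise set $s=\lfloor\log_2k\rfloor$, $j=k-2^{\nu(k)}$ and $\alpha_k=(1-A_j/A_k)/\bar\lambda_s$.
> 2. *Refresh.* If $\alpha_k\ge1$, set $m^k=\hat g_{\lceil B_s\rceil}(x^k)$.
> 3. *Transport.* If $\alpha_k<1$, set $b=\lceil\alpha_k^{3/2}B_s\rceil$ and
> $$y^{k,i}=x^j+\frac{i}{\alpha_k}(x^k-x^j),\qquad m^k=w_0(\alpha_k)\,m^j+\sum_{i=1}^{p-1}w_i(\alpha_k)\,\hat g_b(y^{k,i}).$$
> 4. Set $z^{k+1}=\operatorname{lmo}(m^k)$ and $x^{k+1}=(1-\lambda_k)x^k+\lambda_kz^{k+1}$, where $\lambda_k=2/(k+2)$.

The method needs no horizon and stores $O(\log k)$ pairs $(x^j,m^j)$.

### 3.1 Special Cases

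**Minibatch sign and spectral descent.** For $p=1$ and $M=L$, every step is a refresh. Algorithm 1 becomes stochastic Frank–Wolfe with batch size of order $k^2$ (Hazan and Luo, 2016). On our two balls, this is Signum or Scion with weight decay, with batching in place of momentum.

**Extrapolated SODA.** For $p=2$, a transport step reads $m^k=(1-\alpha_k)m^j+\alpha_k\hat g_b(y^{k,1})$. If $k$ is odd, then $y^{k,1}=(1-\bar\lambda_s)x^{k-1}+\bar\lambda_sz^k$. This is a SODA step without optimism. For $M>0$ its extrapolation parameter has order $k^{-1/2}$, far above $\lambda_k/10$.

### 3.2 Related Work

**Linear minimization oracles.** The $\varepsilon^{-3}$ complexity is known with batches (Hazan and Luo, 2016) and with momentum (Mokhtari et al., 2020). Kovalev (2025) proves it for Muon with weight decay on star-convex functions, and improves it by extrapolation when the Hessian is Lipschitz. His noise bound is Euclidean and is converted by a norm-equivalence constant. Zhang et al. (2020) reach $\varepsilon^{-2}$ by variance reduction, using smoothness of the individual losses.

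**Adaptive geometry.** Xie et al. (2025) distinguish standard variance from an adaptive variance that permits dimension-free guarantees. Kovalev (2026) obtains a width-free $n^{-1/2}$ rate when one fixed matrix controls curvature and noise at all points. Our lower bounds show that this rate does not survive under pointwise control.

**Extrapolation and trees.** Gradient transport is due to Arnold et al. (2019), and Cutkosky and Mehta (2020) analyze it under a Lipschitz Hessian. He (2024) uses several extrapolated points for Euclidean nonconvex problems of higher smoothness. Geometrically decreasing batches come from multilevel Monte Carlo (Giles, 2008). Asi et al. (2021) place them on a binary tree inside Frank–Wolfe, evaluating each sample at two points. Algorithm 1 combines these ideas so that it needs neither sample reuse nor cancellation between points.

**Lower bounds.** Classical stochastic lower bounds on the cube reduce optimization to estimating a mean, at a cost that grows with the dimension (Nemirovski and Yudin, 1983; Agarwal et al., 2012). Our noise assumption removes that obstacle. For exact oracles, Guzmán and Nemirovski (2015) and Contreras et al. (2024) bound the number of steps using smoothed maxima, as we do. We also use random hidden directions (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020) and rarely revealed gradients (Arjevani et al., 2023). Recent complexity results for stochastic spectral geometry concern nonconvex stationarity (Zhang and Lin, 2026; Hübler et al., 2026).

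## 4 Analysis

Fix an integer $p\ge1$ and constants $L,\sigma>0$ and $M\ge0$. For $p=1$ we take $M=L$.

**Assumption 4.1 (Convex).** The function $f$ is convex on $\mathcal D$.

**Assumption 4.2 (Smooth).** The function $f$ is $p$ times differentiable near $\mathcal D$, and for $x,y\in\mathcal D$,

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad\|\nabla^pf(x)-\nabla^pf(y)\|\le M\|x-y\|.$$

The second inequality uses the multilinear operator norm.

**Assumption 4.3 (Batching reduces noise).** For every $x\in\mathcal D$ and $b\ge1$,

$$\mathbb Eg(x,\xi)=\nabla f(x),\qquad\mathbb E\|\hat g_b(x)-\nabla f(x)\|_*^2\le\sigma^2/b.$$

*Remark.* The case $b=1$ is the usual variance bound. By itself it allows no width-free rate, because each sample could show just one random coordinate of a linear objective. Write $\zeta=g(x,\xi)-\nabla f(x)$. For unbiased gradients, Assumption 4.3 holds in $\ell_\infty$ with $\sigma=\sup_x\sum_i(\mathbb E\zeta_i^2)^{1/2}$, by Minkowski's inequality. It holds in the spectral norm with $\sigma=\sup_x\operatorname{tr}[(\mathbb E\zeta\zeta^\top)^{1/2}]$, by Cauchy–Schwarz.

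We call $(f,g)$ *admissible* if it satisfies all three assumptions. All proofs are in the appendix.

**Theorem 4.4 (Upper bound in every norm).** On an admissible instance, Algorithm 1 queries only points of $\mathcal D$ and satisfies, for all $K\ge1$,

$$\mathbb Ef(x^K)-f^\star\le\frac{21\cdot2^pLD^2}{K+1}.$$

For $\varepsilon\le LD^2$, it reaches error $\varepsilon$ within

$$C_p\left[\frac{LD^2}{\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}\left(1+\Big(\frac{MD^{p+1}}{\varepsilon}\Big)^{1/p}\right)\right]$$

samples. Convexity may be replaced by $f(x)-f^\star\le\langle\nabla f(x),x-x^\star\rangle$ on $\mathcal D$.

From now on, $\mathcal D$ is a ball of width $r$. Define the noise factor and the curvature factor

$$B=\frac{\sigma^2R^2}{\varepsilon^2},\qquad N=\max\left\{1,\ \min\left\{\frac{LR^2}{\varepsilon},\Big(\frac{MR^{p+1}}{\varepsilon}\Big)^{1/p}\right\}\right\}.$$

**Theorem 4.5 (Lower bound at every width).** Every algorithm with

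$$n\le c_p\,B\min\{r,\ N/\log(eN)\}$$

has error greater than $\varepsilon$ on some admissible instance. In this instance, each $g(\cdot,\xi)$ is the gradient of a convex function.

That construction uses rare, large gradients. The next theorem shows that the product law also holds with light tails.

**Theorem 4.6 (Gaussian noise).** Let $B\ge1$ and $r\ge CN^3\log^2(eBN)$. Every algorithm with $n\le c_pBN$ has error greater than $\varepsilon$ on some admissible instance in which $g(x,\xi)$ is Gaussian for every $x$.

The difficulty is that each Gaussian sample is slightly correlated with the gradient, which can allow gradual progress. We use a sequence of stages, each of which decreases only inside a narrow hidden cone. A weak correlation does not find the cone, so the stages must be learned one at a time.

**Corollary 4.7 (Minimax complexity).** Let $\varepsilon\le\min\{\sigma R,\sigma^2/L\}$. Let $n^\star$ be the least number of samples with which some algorithm has error at most $\varepsilon$ on all admissible instances. Then

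$$c_p\,B\min\{r,\ N/\log(eN)\}\ \le\ n^\star\ \le\ C_p\,B\min\{r,N\}.$$

If $r\ge CN^3\log^2(eBN)$, then $c_pBN\le n^\star\le C_pBN$.

Solving for $\varepsilon$ gives Table 1. For $M>0$ and large $n$, the minimax error, maximized over widths, has order $R\,(MR^p)^{1/(2p+1)}(\sigma^2/n)^{p/(2p+1)}$. Quadratics are the case $p=2$, $M=0$.

**Theorem 4.8 (Short query paths are suboptimal).** Let $P\ge1$ and $\varepsilon\le LR^2/512$, and let $r$ be sufficiently large in terms of $L,\sigma,R,\varepsilon$. Suppose an algorithm's queries always satisfy $\sum_{t<n}\|x_{t+1}-x_t\|\le PR$. If

$$n\le\frac{cB}{P^2}\sqrt{\frac{LR^2}{\varepsilon}},$$

then the algorithm has error greater than $\varepsilon$ on some admissible quadratic instance.

**Consequences for practice.** For $p=1$, the corollary identifies a crossover between the two kinds of geometry step. Up to logarithms, it lies at $n\approx r^3\sigma^2/(LR)^2$. Below it, in the noise-dominated regime, linear minimization with weight decay of order $1/k$ is optimal. It uses order $n^{1/3}$ steps and batches that grow to order $n^{2/3}$. Above it, a strongly convex regularizer is optimal.

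Theorem 4.8 concerns the primal parameters. In SODA,

$$\|y^{k+1}-y^k\|\le2R(\bar\lambda_k+\lambda_k+\bar\lambda_{k-1}).$$

Thus $\lambda_k,\bar\lambda_k=O(1/k)$ gives $P=O(\log n)$, whatever the batch sizes, dual parameters and history-dependent regularizers. The worst-case error on wide quadratics is then $\Omega((n\log^2n)^{-2/5})$. Quadratics belong to every smoothness class, so these parameters are suboptimal for all $p\ge3$. This gives a statistical reason to consider $\bar\lambda\gg\lambda$, the regime used by generalized primal averaging (Defazio et al., 2025).

**Limitations.** The product law relies on noise whose covariance varies with the point. Algorithm 1 needs the problem constants, and we have not optimized the dependence on $p$. A logarithmic gap remains at intermediate widths. We make no optimality claim outside the noise-dominated regime.

## 5 Conclusion

Under a pointwise batching assumption, the costs of noise and curvature multiply on wide $\ell_\infty$ and spectral balls. The $n^{-1/3}$ rate of stochastic Frank–Wolfe is therefore the limit for all first-order methods on smooth convex problems in this model. Higher smoothness improves the exponent, and primal extrapolation obtains the full improvement. Two natural next questions are adaptation to unknown smoothness and the effect of reusing samples.

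## References

- Agarwal, Bartlett, Ravikumar, Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arnold, Manzagol, Babanezhad, Mitliagkas, Le Roux (2019). Reducing the variance in online optimization by transporting past gradients. *NeurIPS*.
- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Contreras, Guzmán, Martínez-Rubio (2024). Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Defazio, Mishchenko, Raman, Shi, Xiao (2025). Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131.
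- Diakonikolas, Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Hazan, Luo (2016). Variance-reduced and projection-free stochastic optimization. *ICML*.
- He (2024). A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint.
- Hübler, Pethick, Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Kovalev (2026). Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505.
- Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
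- Mokhtari, Hassani, Karbasi (2020). Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR*.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pethick, Xie, Machacek, Cevher (2026). Optimistic dual averaging unifies modern optimizers. arXiv:2605.11172.
- Stone (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xie, Wang, Wu, Li (2025). A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.
- Zhang, Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
- Zhang, Shen, Mokhtari, Hassani, Karbasi (2020). One sample stochastic Frank–Wolfe. *AISTATS*.

# Appendix

## A Preliminaries

**Conventions for lower bounds.** We rescale to $R=1$. It suffices to treat $\ell_\infty$. Indeed, $X\mapsto\operatorname{diag}X$ maps the spectral ball onto the cube, and the nuclear norm of a diagonal matrix is its $\ell_1$ norm. Hence $X\mapsto f(\operatorname{diag}X)$, with diagonal noise, is an admissible and equally hard matrix instance. Unused coordinates may be added freely.

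We draw instances at random, with every realization admissible. A lower bound on the average error then holds for some fixed instance. Derivatives are bounded along lines, which suffices by polarization at the cost of a constant depending on the order.

A *hidden direction* is a uniformly random vector $a\in\{\pm1/\ell\}^\ell$, placed on its own block of $\ell$ coordinates. It has $\|a\|_1=1$. For $x$ in the cube and independent of $a$, Hoeffding's inequality gives

$$\Pr(|\langle a,x\rangle|>\tau)\le2e^{-\ell\tau^2/2}.\tag{1}$$

**Lemma A.1 (One coordinate).** If $n\le B/64$, every algorithm has error at least $2\varepsilon$ on a linear instance with additive Gaussian noise.

*Proof.* Take $f_\pm(x)=\pm4\varepsilon x_1$ and noise $\mathcal N(0,\sigma^2)$ in the first coordinate. By Pinsker's inequality, the two transcripts have total variation distance at most $4\varepsilon\sqrt n/\sigma\le1/2$. The average error is $4\varepsilon[1+(\mathbb E_+\hat x_1-\mathbb E_-\hat x_1)/2]\ge2\varepsilon$. ∎

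We need two smooth versions of the maximum. The first is symmetric and loses a logarithm.

**Lemma A.2 (Local maximum).** Let $J\ge2$, $q=p+2+\lceil\log J\rceil$ and $\rho(t)=(1+t/q)_+^q$. Define $S:\mathbb R^J\to\mathbb R$ by $\sum_i\rho(u_i-S(u))=1$. Define $S_{-i}$ in the same way with term $i$ omitted.

1. $S$ is convex, $\|\nabla S\|_1=1$, and $\max u\le S(u)\le\max u+q$.
2. The derivatives of $S$ of orders $1,\dots,p+1$ are bounded by $C_p$ with respect to $\ell_\infty$.
3. If $u_i<\max_{j\ne i}u_j-q$, then $S=S_{-i}$ near $u$.

*Proof.* The function $t\mapsto\sum_i\rho(u_i-t)$ is strictly decreasing where it is positive. It is at least $1$ at $\max u$ and vanishes at $\max u+q$. This defines $S$ and gives its bounds. Its epigraph $\{\sum_i\rho(u_i-t)\le1\}$ is convex. Part 3 holds because term $i$ vanishes at $t=S_{-i}$.

Let $\omega_i=u_i-S$ and $\beta_i=(1+\omega_i/q)_+\in[0,1]$, so that $\sum_i\beta_i^q=1$. For $1\le a\le p+1$, Hölder's inequality gives

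$$\sum_i\rho'(\omega_i)\ge1,\qquad\sum_i|\rho^{(a)}(\omega_i)|\le\sum_i\beta_i^{q-a}\le J^{a/q}\le e^a.$$

By the implicit function theorem, $S\in C^{p+1}$ and $\nabla S$ is a probability vector. Now differentiate $\sum_i\rho(\omega_i)=1$ a total of $l\ge2$ times along a unit direction. This expresses $S^{(l)}\sum_i\rho'(\omega_i)$ as a bounded number of terms $\sum_i\rho^{(a)}(\omega_i)\,\omega_i^{(l_1)}\cdots\omega_i^{(l_a)}$ with $1\le l_1,\dots,l_a<l$. Induction on $l$ proves part 2. ∎

The second version uses the order of its arguments and loses no logarithm. Let $\psi$ be the convolution of $t_+$ with a smooth even probability density supported in $[-1,1]$. Then $\psi$ is convex, $0\le\psi'\le1$ and $\psi(t)\ge t_+$, with equality for $|t|\ge1$.

**Lemma A.3 (Ordered maximum).** For smooth convex functions $u_1,\dots,u_J$, define

$$\phi_1=u_1,\qquad\phi_k=\phi_{k-1}-2+\psi(u_k-\phi_{k-1}+2),\qquad Z_k=\sum_{i\le k}e^{\phi_i},\qquad G=\log Z_J.$$

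1. $G$ is convex, and $\max_ku_k\le G\le\log(2\sum_ke^{u_k})$.
2. Suppose the derivatives of all $u_k$ of orders $1,\dots,p+1$ along a line are bounded by $C_p$. Then those of $G$ are bounded by a constant $C_p'$ independent of $J$.
3. If $u_j(x)<u_{j-1}(x)-3$ for all $j>k$, then near $x$ the function $G$ equals
$$G_k:=\log\Big(Z_{k-1}+e^{\phi_k}\sum_{l=0}^{J-k}e^{-2l}\Big),\qquad Z_0:=0.$$

*Proof.* The map $(a,b)\mapsto b+\psi(a-b)$ is convex and nondecreasing in both arguments, and is at least $a$. So $\phi_k$ and $G$ are convex, and $G\ge\phi_k\ge u_k$. In part 3, it follows that $u_j-\phi_{j-1}+2<-1$ near $x$ for $j>k$. Hence $\phi_j=\phi_{j-1}-2$ there, which proves that part.

Fix a point. Call $k\ge2$ *linked* if $u_k-\phi_{k-1}+2<1$. A linked index has $\phi_k\le\phi_{k-1}-1$. At any other index, $\phi_k$ and $u_k$ have the same value and the same derivatives of all orders. Let $r_k$ be the number of consecutive linked indices ending at $k$. Then $k-r_k$ is not linked, and

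$$\phi_k\le\phi_{k-r_k}-r_k=u_{k-r_k}-r_k.\tag{2}$$

Summing a geometric series over each run of linked indices completes part 1.

For part 2, we claim that $|\phi_k^{(l)}|\le C_p(1+r_k)^{l-1}$ for $1\le l\le p+1$, allowing $C_p$ to grow. For $l=1$, the derivative $\phi_k'$ is a convex combination of $u_1',\dots,u_k'$. For $l\ge2$ and linked $k$, the chain rule gives

$$\phi_k^{(l)}=(1-\psi')\phi_{k-1}^{(l)}+\psi'u_k^{(l)}+\text{remainder}.$$

Each term of the remainder is a bounded derivative of $\psi$ times $a\ge2$ derivatives of $u_k-\phi_{k-1}$ whose orders sum to $l$. Since $1+r_{k-1}=r_k$, induction on $l$ bounds it by $C_pr_k^{l-a}\le C_pr_k^{l-2}$. Thus $|\phi_k^{(l)}|\le|\phi_{k-1}^{(l)}|+C_pr_k^{l-2}$. Summing along the run proves the claim.

By the claim and (2),

$$|Z_J^{(l)}|\le C_p\sum_ke^{\phi_k}(1+r_k)^l\le C_pZ_J\sum_{t\ge0}e^{-t}(1+t)^l.$$

Derivatives of $\log Z_J$ are polynomials in the ratios $Z_J^{(l)}/Z_J$, so part 2 follows. ∎

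## B Proofs for Section 4

### B.1 Upper bound (Theorem 4.4)

**One transport step.** Since $A_kx^k=\sum_{i=1}^kiz^i$, the point $\bar z=(A_kx^k-A_jx^j)/(A_k-A_j)$ lies in $\mathcal D$. Put $y(t)=x^j+t\bar\lambda_s(\bar z-x^j)$. Then $y(\alpha_k)=x^k$ and $y(i)=y^{k,i}$. These points are feasible because $\bar\lambda_s\le1/p$.

For $\|v\|\le1$, the $(p-1)$-th derivative of $t\mapsto\langle\nabla f(y(t)),v\rangle$ is Lipschitz with constant $M(\bar\lambda_sD)^p\le\eta_s$. The Lagrange remainder bound gives, for $\alpha\in[0,1]$,

$$\Big\|\nabla f(y(\alpha))-\sum_{i=0}^{p-1}w_i(\alpha)\nabla f(y(i))\Big\|_*\le\frac{\eta_s}{p!}\prod_{l=0}^{p-1}|\alpha-l|\le\alpha\eta_s.$$

From their definition, $w_0(\alpha)\in[0,1]$ and $|w_i(\alpha)|\le\alpha\binom{p-1}{i}$ for $i\ge1$.

Let $e_k=\mathbb E\|m^k-\nabla f(x^k)\|_*$. Given the past, each transport batch has expected error at most $\alpha_k^{-3/4}\eta_s$. The triangle inequality yields

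$$e_k\le e_j+(2^{p-1}-1)\alpha_k^{1/4}\eta_s+\alpha_k\eta_s\le e_j+2^{p-1}\alpha_k^{1/4}\eta_s.\tag{3}$$

A refresh has $e_k\le\eta_s$.

**Accumulated error.** Fix $s$, put $W=2^s\bar\lambda_s$, and consider $k\in[2^s,2^{s+1})$. From $1-A_j/A_k=\frac{(k-j)(k+j+1)}{k(k+1)}$ we get

$$2^{\nu(k)-1}/W\le\alpha_k\le2^{\nu(k)+1}/W.\tag{4}$$

Step $2^s$ is a refresh. Every other step in this range has its index $j$ in the same range, with $\nu(j)>\nu(k)$. By (4), transport steps have $2^{\nu(k)}<2W$. Following (3) back to a refresh therefore gives

$$e_k\le\eta_s\Big(1+2^{p-1}\sum_{\nu:\,2^\nu<2W}(2^{\nu+1}/W)^{1/4}\Big)\le\eta_s(1+9\cdot2^{p-1})\le5\cdot2^p\eta_s.$$

**Descent.** Let $\Delta_k=\mathbb Ef(x^k)-f^\star$. The choice of $z^{k+1}$ implies

$$\langle\nabla f(x^k),z^{k+1}-x^\star\rangle\le D\|m^k-\nabla f(x^k)\|_*.$$

Smoothness and star-convexity then give

$$\Delta_{k+1}\le(1-\lambda_k)\Delta_k+\lambda_kDe_k+\tfrac12\lambda_k^2LD^2.$$

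Multiply by $A_{k+1}$ and use $(k+1)\eta_s\le2LD$ to obtain

$$A_{k+1}\Delta_{k+1}\le A_k\Delta_k+(10\cdot2^p+1)LD^2.$$

Summing over $k<K$ proves the error bound.

**Sample count.** At most $2^{s-\nu}$ indices in $[2^s,2^{s+1})$ have $\nu(k)=\nu$. By (4), a refresh has $2^\nu\ge W/2$, so there are at most $4/\bar\lambda_s$ refreshes. The transport steps satisfy

$$\sum_k\alpha_k^{3/2}\le\sum_{\nu:\,2^\nu<2W}2^{s-\nu}(2^{\nu+1}/W)^{3/2}\le14/\bar\lambda_s.$$

Including rounding, this range uses at most $p2^s+18pB_s/\bar\lambda_s$ samples. Both terms grow geometrically in $s$. So $K$ steps use at most

$$C_p\left[K+\frac{\sigma^2K^2}{L^2D^2}\Big(1+(MD^{p-1}K/L)^{1/p}\Big)\right]$$

samples. Take $K=\lceil21\cdot2^pLD^2/\varepsilon\rceil$. ∎

### B.2 Every width (Theorem 4.5)

Let $J=\min\{r,\lfloor c_pN/\log(eN)\rfloor\}$, with $c_p$ small. If $J<2$, Lemma A.1 suffices. Otherwise take $q$ and $S$ from Lemma A.2, and set $\kappa=2qJ$ and $\delta=32\varepsilon$.

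**Instance.** Draw independent uniform signs $\theta_i$ and offsets $o_i\sim\mathrm{Unif}[0,1/2]$. Define

$$u_i(x)=-\kappa(\theta_ix_i+o_i),\qquad f(x)=\frac\delta\kappa S(u(x)).$$

This function is convex and has $\|\nabla f\|_1\le\delta$. Its derivatives of orders $2$ and $p+1$ are bounded by $C_p\delta\kappa$ and $C_p\delta\kappa^p$. For small $c_p$, the ratio $\kappa/N$ is small enough for Assumption 4.2.

Let $\pi=\min\{1,\delta^2/\sigma^2\}$, $\xi\sim\mathrm{Bernoulli}(\pi)$ and $g(x,\xi)=\xi\nabla f(x)/\pi$. Each sample loss $\xi f/\pi$ is convex. A batch has mean squared error at most $\delta^2(1-\pi)/(\pi b)\le\sigma^2/b$.

We have $f(\theta)\le-\delta+\delta q/\kappa\le-3\delta/4$. If $\theta_ix_i\le0$ for some $i$, then $f(x)\ge-\delta/2$. One wrong sign thus costs at least $\delta/4$.

**Leaving one coordinate out.** For each $i$, run the algorithm with $S_{-i}$ in place of $S$, using the same seed and the same samples $\xi_t$. The queries $x_t^{(i)}$ and the output of this run are independent of $(\theta_i,o_i)$. So are the values $H_t^{(i)}=\max_{j\ne i}u_j(x_t^{(i)})$.

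Let $E_i$ be the event that $u_i(x_t^{(i)})\ge H_t^{(i)}-q$ at some time $t$ with $\xi_t=1$. Outside $E_i$, Lemma A.2(3) shows that this run coincides with the true run. On $E_i$, the two runs make the same query at the first such time, and one of two things happens:

- The value $u_i(x_t^{(i)})$ lies in $[H_t^{(i)}-q,H_t^{(i)}]$. Since $\kappa o_i$ has density $2/\kappa$, the probability that this occurs at some time with $\xi_t=1$ is at most $n\pi\cdot2q/\kappa=n\pi/J$.
- The index $i$ is the unique maximizer of $u$ at a query of the true run with $\xi_t=1$. The expected number of such indices is at most $n\pi$.

Hence $\sum_i\Pr(E_i)\le2n\pi$. If $n\le J/(8\pi)$, some $i$ has $\Pr(E_i)\le1/4$. For that $i$,

$$\Pr(\theta_i\hat x_i\le0)\ge\tfrac12-\tfrac14.$$

The error is at least $\delta/16=2\varepsilon$. Finally, $J/(8\pi)\ge JB/8192$. ∎

### B.3 Gaussian noise (Theorem 4.6)

Let $J=\lfloor c_pN\rfloor$, with $c_p$ small. By Lemma A.1 we may assume $J\ge2$. Set

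$$\kappa=20J,\qquad\delta=16\varepsilon,\qquad T=\Big\lfloor\frac{\sigma^2}{4608\,\delta^2}\Big\rfloor,\qquad q=\max\{256,\lceil16\log(T+1)\rceil\}.$$

We treat $n\le(J-1)(T+1)/2$, a threshold of order at least $JB$. Let $\ell=\lceil8\kappa^2\log(16qJ(n+1))\rceil$.

**Objective.** For each *stage* $k\le J$, draw $q$ independent hidden directions $a_{k,1},\dots,a_{k,q}$. This uses $Jq\ell\le CN^3\log^2(eBN)$ coordinates. Let $y_k(x)=(\langle a_{k,i},x\rangle)_{i\le q}$, and define

$$\chi(v)=\frac12\sqrt{1+\frac{\|v\|_2^2}{q}}-\frac1q\sum_{i=1}^qv_i,\qquad u_k(x)=\chi(\kappa y_k(x))-5k,\qquad f=\frac\delta\kappa G,$$

with $G$ from Lemma A.3.

The function $\chi$ is convex, with $\|\nabla\chi\|_2\le3/(2\sqrt q)$ and hence $\|\nabla\chi\|_1\le3/2$. Along a direction of $\ell_\infty$ norm at most one, its square root has the form $\sqrt{\beta^2+\gamma^2(t-t_0)^2}$ with $\beta\ge1$ and $|\gamma|\le1$. Each derivative of positive order is therefore bounded independently of $q$. Lemma A.3 gives $\|\nabla^2f\|\le C_p\delta\kappa$ and $\|\nabla^{p+1}f\|\le C_p\delta\kappa^p$. Assumptions 4.1 and 4.2 hold for small $c_p$.

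Call stage $k$ *touched* at $x$ if $\kappa\|y_k(x)\|_\infty>1/2$, and *open* if $\chi(\kappa y_k(x))<0$. An untouched stage has $0\le\chi<2$, so it is not open. An open stage satisfies

$$\sum_iy_{k,i}(x)>\tfrac12\sqrt q\,\|y_k(x)\|_2.\tag{5}$$

If stage $J$ is untouched at $x$, then $G(x)\ge-5J$. At the vertex of the cube where every $y_{k,i}=1$, we have $\chi\le(1-\kappa)/2$, and Lemma A.3(1) gives $G\le-\kappa/2=-10J$. Thus

$$\text{stage }J\text{ untouched at }x\quad\Longrightarrow\quad f(x)-f^\star\ge\delta/4.\tag{6}$$

**Oracle.** The *front* of $x$ is the largest $k\le J$ such that $k=1$, or stage $k$ is touched, or stage $k-1$ is open. If the front is $k$, every $j>k$ has $u_j(x)<u_{j-1}(x)-3$. Hence $G=G_k$ near $x$.

Put $v_k'=\nabla\log Z_{k-1}/\kappa$ and $v_k''=\nabla\phi_{k-1}/\kappa$, both zero if $k=1$. These vectors depend only on $x$ and the stages before $k$, and have $\ell_1$ norm at most $3/2$. At every $x$, the chain rule gives

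$$\frac\delta\kappa\nabla G_k=\delta\Big(\omega_1v_k'+\omega_2v_k''+\omega_3\sum_i\partial_i\chi(\kappa y_k)\,a_{k,i}\Big)\tag{7}$$

for a probability vector $\omega$. With fresh independent standard Gaussians $\gamma',\gamma'',\gamma_i$, define

$$g_k(x)=\frac\delta\kappa\nabla G_k(x)+\frac\sigma4\Big(\gamma'v_k'+\gamma''v_k''+\frac1q\sum_i\gamma_ia_{k,i}\Big).$$

The oracle returns $g_k(x)$, where $k$ is the front of $x$. It is Gaussian and unbiased. By Minkowski's inequality, the root mean squared $\ell_1$ error of a batch is at most $\frac{\sigma}{4\sqrt b}(\frac32+\frac32+1)=\sigma/\sqrt b$. The first two noise terms conceal the weights $\omega$, which depend on stage $k$.

**An idealized run.** Keep a counter $k$, initially $1$. When a query $x$ arrives, first increase $k$ by one if $k<J$ and stage $k$ is open at $x$. Then return $g_{k'}(x)$, where $k'$ is the front computed among indices at most $k$. Use the same seed and Gaussians as in the true run.

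Call the run *bad* if some query, or the output, touches a stage larger than the counter at the moment it is submitted. If the run is not bad, $k'$ is always the true front, so the two runs coincide. Until the counter reaches $j$, the idealized run does not depend on the directions of stage $j$. By (1),

$$\Pr(\text{bad})\le2qJ(n+1)e^{-\ell/(8\kappa^2)}\le1/8.$$

**The cost of one stage.** Call stage $k<J$ *fast* if the counter reaches $k$ and leaves it after at most $T$ answers at that value. We claim that $\Pr(k\text{ is fast})\le1/8$.

Represent $a_{k,i}=\theta_i\tilde a_i$, with independent hidden directions $\tilde a_i$ and uniform signs $\theta_i$. Condition on the seed, the earlier stages, the $\tilde a_i$, and the history until the counter reaches $k$. The signs remain uniform. Freeze the counter at $k$ for the next $T$ answers, letting the algorithm repeat its output if it has stopped. Let $E$ be the event that stage $k$ is open at one of these $T$ queries or at the following one. If the stage is fast, then $E$ occurs.

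Whether $k'=k$ at a given query does not depend on $\theta$, because being touched is invariant under sign changes. If $k'<k$, the law of the answer does not depend on $\theta$ either. If $k'=k$, then by (7) the answer has the form

$$\frac\sigma4\Big(O'v_k'+O''v_k''+\frac1q\sum_iO_i\tilde a_i\Big),\qquad(O',O'',O_1,\dots,O_q)\sim\mathcal N(\mu,I),$$

where

$$\|\mu\|_2^2\le\frac{16\delta^2}{\sigma^2}\Big(\omega_1^2+\omega_2^2+\frac{9q}{4}\omega_3^2\Big)\le\frac{36q\delta^2}{\sigma^2}.$$

Let $\mathbb P$ be the joint law of $\theta$ and the $T$ answers. Let $\mathbb Q$ be the law obtained by replacing every such $\mu$ by zero. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le18qT\delta^2/\sigma^2\le q/256$.

Under $\mathbb Q$ the queries are independent of $\theta$. By (5) and Hoeffding's inequality, $\mathbb Q(E)\le(T+1)e^{-q/8}\le e^{-q/16}$. Data processing for the indicator of $E$ now proves the claim:

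$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}\le\frac1{16}+\frac{16}q\le\frac18.$$

**Conclusion.** If the counter reaches $J$ within $n\le(J-1)(T+1)/2$ queries, at least half of the first $J-1$ stages are fast. By Markov's inequality this has probability at most $1/4$. So with probability at least $1/2$, the run is not bad and the counter stays below $J$. Stage $J$ is then untouched at the true output. By (6), the error is at least $\delta/8=2\varepsilon$. ∎

### B.4 Minimax complexity (Corollary 4.7)

The lower bounds are Theorems 4.5 and 4.6. The hypothesis says that $B\ge\max\{1,LR^2/\varepsilon\}$. Apply Theorem 4.4 with $D=2R$, first increasing $L$ to $\varepsilon/D^2$ if necessary. The cheaper of order $p$ and order $1$ gives $n^\star\le C_pBN$.

For the other bound we use the following result of Lan (2012). Let $f$ be convex and $L$-smooth, with unbiased gradients of dual-norm variance at most $\sigma^2$. If a $1$-strongly convex regularizer has range at most $\Omega^2$ on $\mathcal D$, then accelerated stochastic approximation has error at most $C(L\Omega^2/n^2+\sigma\Omega/\sqrt n)$.

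Half the squared Euclidean, or Frobenius, norm has $\Omega^2=rR^2/2$. Therefore $n^\star\le C(\sqrt{rLR^2/\varepsilon}+rB)\le CrB$. ∎

### B.5 Short paths (Theorem 4.8)

Let $J=\lfloor\sqrt{L/(128\varepsilon)}\rfloor\ge2$ and $\bar\pi=(10LP/(\sigma J^2))^2$. We treat $n\le J/(16\bar\pi)$, a threshold of order $BP^{-2}\sqrt{L/\varepsilon}$. Choose $\tau\in(0,1/J]$ so that $\pi_0:=(2L\tau/\sigma)^2\le1/(8(n+1))$. Then choose $\ell$ so that $2J(n+1)e^{-\ell\tau^2/2}\le1/8$.

**Instance.** Draw hidden directions $a_1,\dots,a_J$. Put $y_j=\langle a_j,x\rangle$, $y_0=1$ and $a_0=0$. Define

$$f(x)=\frac L{8J}\sum_{j=1}^J(y_j-y_{j-1})^2,\qquad v_j=\frac L{4J}(y_j-y_{j-1})(a_j-a_{j-1}).$$

This is an $L$-smooth convex quadratic with $\nabla f=\sum_jv_j$ and $f^\star=0$. If $|y_J|\le\tau$, Cauchy–Schwarz gives $f(x)\ge L/(32J^2)\ge4\varepsilon$.

The front of $x$ is now $k=1+\max\{j\le J:|y_j|>\tau\}$. For $1\le j\le J$, set

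$$\pi_j=\begin{cases}1,&j<k,\\ \min\{1,(2Ly_{k-1}/(\sigma J))^2\},&j=k,\\ \pi_0,&j>k.\end{cases}$$

With a fresh $U\sim\mathrm{Unif}[0,1]$, the oracle returns the unbiased estimate $\sum_j\mathbf 1\{U\le\pi_j\}\,v_j/\pi_j$.

Term $j$ has root mean squared batch error $\|v_j\|_1\sqrt{(1-\pi_j)/(\pi_jb)}$. We have $\|v_k\|_1\le L|y_{k-1}|/J$, and $\|v_j\|_1\le L\tau/J$ for $j>k$. So term $k$ contributes at most $\sigma/(2\sqrt b)$, and each later term at most $\sigma/(2J\sqrt b)$. Minkowski's inequality gives Assumption 4.3.

**An idealized run.** Keep a counter $k$, initially $1$. At each query, compute the front $k'\le k$ from $y_0,\dots,y_{k-1}$ alone, and return only the terms $j\le k'$. If $k'=k$ and $U\le\pi_k$, increase the counter. Stop if it reaches $J+1$.

Call the run *bad* if some $U\le\pi_0$, or if a query or output submitted at counter $k$ has $|y_j|>\tau$ for some $j\ge k$. Until the counter exceeds $j$, the run does not depend on $a_j$. So (1) and our choices of $\tau$ and $\ell$ give $\Pr(\text{bad})\le1/4$. A run that is not bad coincides with the true run until it stops.

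**The cost of a short path.** Suppose the run is not bad and the counter reaches $J+1$. Let $t_k$ be the query at which it leaves $k$. For $2\le k\le J$ we have $|y_{k-1}(x_{t_{k-1}})|\le\tau$, and hence

$$|y_{k-1}(x_{t_k})|\le\tau+\|x_{t_k}-x_{t_{k-1}}\|_\infty.$$

These distances sum to at most $P$, so at most $J/4$ of them exceed $4P/J$. At least $J-1-J/4\ge J/4$ indices therefore satisfy $|y_{k-1}(x_{t_k})|\le5P/J$. Each of them requires $U_{t_k}\le\bar\pi$.

By Markov's inequality, the probability that at least $J/4$ of the $n$ uniform variables are this small is at most $4n\bar\pi/J\le1/4$. So with probability at least $1/2$, the run is not bad and the counter stays at most $J$. The output then has $|y_J|\le\tau$, and the error is at least $2\varepsilon$. ∎
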